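# A Sharp Trade-off between Size and Conservatism of LMI Scalings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust performance of a plant depending rationally on $r$ real parameters is commonly tested with one quadratic Lyapunov function and a constant scaling, taken from a family described by linear matrix inequalities (LMIs). We determine how large this description must be if the test is to lose at most a factor $c$ in the parameter range. For non-repeated parameters and $1\le c\le\alpha r$, with $\alpha>0$ an absolute constant, the worst case requires size $e^{\alpha r/c}$. This holds even if the family is tailored to the feedthrough matrix of the parameter channel. Conversely, a tailored family of size $O(r^6e^{3r/c})$ always exists. The lower bound combines a cascade construction with a recent bound on positive semidefinite rank. For two parameters repeated sufficiently often, no LMI family of any size has a finite worst-case loss. We also show that a customary sign condition on the scalings, or a splitting into two equal diagonal blocks, forces a worst-case loss at least linear in $r$.

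**Key words:** Robust control, full block scalings, linear matrix inequalities, conservatism, positive semidefinite rank.

## 1 Introduction

Many robust control methods certify a closed-loop system by solving

$$(S)\qquad \text{find } P\succ0 \text{ and } \Phi\in\mathcal C \text{ such that } q_P+\Phi\prec0 .$$

Here $q_P$ is the dissipation form of the Lyapunov matrix $P$. The scaling $\Phi(u,v)$ is a quadratic form which is nonnegative whenever $u=\Theta v$ for an admissible parameter matrix $\Theta$. This requirement is an infinite set of inequalities, so one restricts $\Phi$ to a family $\mathcal C$ with a finite LMI description. Fares, Noll and Apkarian [5, Sections 2 and 3] use three restrictions to prepare robust gain-scheduling design for sequential semidefinite programming.

**Example 1.** *Vertex scalings* satisfy $\Phi(u,0)<0$ for $u\ne0$. Nonnegativity then has to be imposed only at the $2^r$ vertices of the parameter cube [5, Lemma 3]. □

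**Example 2.** *Structured scalings* avoid the exponential number of constraints. For non-repeated parameters they are the forms $\sum_i d_i(v_i^2-u_i^2)$ with $d_i>0$. □

**Example 3.** *Block diagonal scalings* are sums of one form in the scheduled channels and one in the uncertain channels [5, (8)]. □

We ask how much could be gained by a better family. We measure a family by the *size* of its LMI description and by its *loss*. The loss is the factor by which the parameter cube must be enlarged before robustness on the enlarged cube guarantees that $(S)$ is feasible.

For affine dependence on non-repeated parameters, the matrix cube theorem of Ben-Tal and Nemirovski [2] bounds the loss of structured scalings by $\pi/2$. Rational dependence is harder. An example of Rump [14] shows that norm bounds for well-posedness can be off by a factor linear in $r$. Exact analysis is NP-hard [13], and with repeated parameters it is NP-hard even to decide whether the real structured singular value vanishes [6]. On the positive side, unrestricted scalings are lossless [16], and sum-of-squares relaxations converge for each strictly feasible problem [17]. These results leave open the least size that achieves a prescribed loss, and we know of no earlier lower bound valid for all LMI families of scalings. We prove the following.

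- For $r$ non-repeated parameters, allow the family to depend on the feedthrough matrix of the parameter channel. The best worst-case loss at size $N$ is then of order $\max\{1,\,r/\log N\}$, provided $N$ exceeds a constant times $r^7$. In particular it is of order $r/\log r$ at such polynomial sizes.
- For two parameters repeated sufficiently often, there is a feedthrough matrix for which every LMI family has infinite loss.
- The sign condition of Example 1 forces a worst-case loss of at least $2r/\pi$. The splitting of Example 3, with equal blocks, forces a loss of at least $r$.

The lower bound rests on the observation that a cascade of $O(c)$ non-repeated parameters acts like a single parameter whose range hardly grows when the cube is enlarged by the factor $c$. A test with loss $c$ must therefore solve a Boolean problem in about $r/c$ variables almost exactly. This brings in the lower bounds for semidefinite relaxations initiated by Lee, Raghavendra and Steurer [10] and recently strengthened in [4, 9]. We use the form given in the preprint [4].

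Section 2 fixes the setting. Section 3 proves the lower bound and Section 4 the matching upper bound. Repeated parameters are treated in Section 5, and Section 6 returns to the three examples.

## 2 Robust Performance Tests with Scalings

We consider closed-loop systems

$$
\begin{pmatrix}\dot x\\ z\\ v\end{pmatrix}=
\begin{pmatrix}A&B_1&B_\theta\\ C_1&D_{11}&D_{1\theta}\\ C_\theta&D_{\theta1}&D\end{pmatrix}
\begin{pmatrix}x\\ w\\ u\end{pmatrix},\qquad u=\Theta v. \tag{1}
$$

We call $D$ the *feedthrough*. The state $x$ or the performance channel $w\to z$ may be absent. Except in Section 5, the parameters are non-repeated, that is, $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$. With the performance level normalized to 1, put

$$q_P(\xi)=2x^TP\dot x+|z|^2-|w|^2,\qquad \xi=(x,w,u),$$

where $\dot x,z,v$ are the linear functions of $\xi$ given by (1).

The system is *$c$-robust* if there is $P\succ0$ such that $q_P(\xi)<0$ whenever $\xi\ne0$ and $u=\Theta v$ for some $\theta\in[-c,c]^r$. This is the usual quadratic criterion for time-varying parameters. Since $q_P(0,0,u)\ge0$, it implies that $I-\Theta D$ is invertible on $[-c,c]^r$.

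A quadratic form $\Phi$ is a *valid scaling* if $\Phi(\Theta v,v)\ge0$ for all $v$ and all $\theta\in[-1,1]^r$. A *family* is a nonempty set of valid scalings. It *certifies* (1) if $(S)$ is feasible, with $q_P+\Phi$ read as a form in $\xi$. This is the test of [5, Lemma 1], and it implies 1-robustness.

**Definition.** The *loss* $\kappa(\mathcal C,D)$ is the infimum of those $c\ge1$ for which $\mathcal C$ certifies every $c$-robust system with feedthrough $D$. A set has *size* at most $N$ if it is an affine image of

$$\mathcal Z=\{\lambda\in\mathcal Y:\ \mathcal A(\lambda)\succeq0\},\tag{2}$$

where $\mathcal Y$ is a finite-dimensional affine space and $\mathcal A$ is an affine map into the symmetric $N\times N$ matrices. □

Auxiliary variables and linear equations are thus free of charge. The sets of finite size are the spectrahedral shadows. Our lower bounds also cover families defined by strict LMIs, because relaxing the strict inequalities preserves validity.

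We need two known facts. The first is the losslessness of the full block S-procedure [16].

**Lemma 1.** *If (1) is $c$-robust with Lyapunov matrix $P$, there is $\Phi$ with $q_P+\Phi\prec0$ and $\Phi(\Theta v,v)\ge0$ for all $v$ and all $\theta\in[-c,c]^r$.*

**Proof.** Treat $v$ as an independent variable, and write $v(\xi)$ for its value in (1). The unit vectors $(\xi,v)$ with $u=\Theta v$ for some $\theta\in[-c,c]^r$ form a compact set, and $q_P<0$ on the part where $v=v(\xi)$. Hence

$$\Psi=-q_P(\xi)-\varepsilon|\xi|^2+K|v-v(\xi)|^2$$

is positive on the whole set for small $\varepsilon>0$ and large $K$. In particular $\Psi$ is positive definite in $(x,w)$. The form $\Phi(u,v)=\min_{x,w}\Psi$ has the required properties. □

The second underlies the factorization theorem of [7].

**Lemma 2.** *Let $\mathcal Z$ in (2) be nonempty. An affine function is nonnegative on $\mathcal Z$ if and only if it agrees on the affine hull of $\mathcal Z$ with $\operatorname{tr}(B\mathcal A(\lambda))+\beta$ for some $B\succeq0$ and $\beta\ge0$.*

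**Proof.** Take $\lambda_0$ in the relative interior of $\mathcal Z$. Throughout the affine hull, $\mathcal A(\lambda)$ vanishes on the kernel of $\mathcal A(\lambda_0)$. Restricted to this hull and compressed to the range of $\mathcal A(\lambda_0)$, the LMI is strictly feasible. Semidefinite duality gives the claim. □

Several of our examples use the same device. A *chain* of length $k$ and range $b$ consists of signals $y_0,\dots,y_k$ and channels

$$u_i=b(y_i-y_{i-1}),\qquad v_i=y_i+y_{i-1},\qquad i=1,\dots,k.\tag{3}$$

For $|\theta_i|<b$, the equation $u_i=\theta_iv_i$ is equivalent to

$$y_i=\frac{b+\theta_i}{b-\theta_i}\,y_{i-1}.\tag{4}$$

## 3 An Exponential Lower Bound on the Size

The *positive semidefinite rank* $\operatorname{rk}_{\rm psd}M$ of a nonnegative matrix is the least order of positive semidefinite matrices $A_e,B_t$ with $M_{et}=\operatorname{tr}(A_eB_t)$. The following reduction is the main step.

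**Lemma 3.** *Let $(E_e)$ be a finite collection of symmetric $n\times n$ matrices. Suppose that the absolute values of the entries of each $E_e$ sum to at most 1, and that*

$$M_{et}:=t^TE_et\ge\delta>0\qquad\text{for all } t\in\{\pm1\}^n.$$

*Let $c\ge1$, $k=\lceil c\log(4/\delta)\rceil$ and $r\ge nk$. There is $D\in\mathbb R^{r\times r}$ such that, if a family of size at most $N$ certifies all $c$-robust systems with feedthrough $D$, then $\operatorname{rk}_{\rm psd}M\le N+n+2$.*

**Proof.** 1) Choose a diagonal matrix $\Lambda_e$ of trace 1 whose entries dominate the absolute row sums of $E_e$. Then $\Lambda_e-E_e\succeq0$, so we may write $\Lambda_e-E_e=Z_e^TZ_e$. On sign vectors, $|Z_et|^2=1-M_{et}$. By convexity,

$$|Z_es|^2\le1-\delta\qquad\text{for } s\in[-1,1]^n.\tag{5}$$

2) Take a scalar input $w$ and $n$ chains of length $k$ and range $b=2c$. Close each chain by $y_0+y_k=w$, and let $s_j=y_k-y_0$ be the output of the $j$th chain. The signals $y_i$ are then linear functions of $(w,u)$, and within the $j$th chain

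$$v_i=w+\frac1b\sum_{l=1}^k\operatorname{sgn}(i-l)\,u_l,\qquad s_j=\frac1b\sum_{l=1}^ku_l .$$

In the remaining $r-nk$ channels set $v_i=0$. This defines $D$, whose nonzero blocks are multiples of the skew sign matrix appearing in [14]. Put

$$H_1=\Big(\frac{b+1}{b-1}\Big)^k,\qquad \tau=\frac{H_1-1}{H_1+1}.$$

Since $H_1\ge e^{k/c}\ge4/\delta$, we have $\tau^2\ge1-4/(H_1+1)>1-\delta$. Let $\Sigma_e$ be the static system with output $z=Z_es/\tau$, and let $q_e=|z|^2-w^2$. All these systems have feedthrough $D$.

3) Suppose $u=\Theta v$ with $\theta\in[-c,c]^r$. By (4), each chain satisfies $y_k=Hy_0$ for some $H>0$. Its output is therefore $w(H-1)/(H+1)$, and $|s_j|\le|w|$. If $w=0$, all signals vanish. Otherwise (5) gives $|z|^2\le(1-\delta)w^2/\tau^2<w^2$. Thus $\Sigma_e$ is $c$-robust, and the family contains a scaling $\Phi_e$ for which

$$R_e:=-q_e-\Phi_e\succ0 .$$

4) Given $t\in\{\pm1\}^n$, set $w=1$ and give every parameter of the $j$th chain the value $t_j$. Let $\xi_t=(1,u_t)$ and $v_t$ be the resulting signals. They do not depend on $e$, and $s=\tau t$. Hence

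$$M_{et}=-q_e(\xi_t)=\Phi_e(u_t,v_t)+R_e(\xi_t).\tag{6}$$

The linear function $\Phi\mapsto\Phi(u_t,v_t)$ is nonnegative on the family, because these parameter values lie in the unit cube. Let $\lambda_e\in\mathcal Z$ be a preimage of $\Phi_e$. By Lemma 2, the first term on the right of (6) equals $\operatorname{tr}(B_t\mathcal A(\lambda_e))+\beta_t$. It therefore has a positive semidefinite factorization of order $N+1$.

Each coordinate of $\xi_t$ depends on at most one sign $t_j$, so $\xi_t$ is affine in $t$. The second term is thus a positive semidefinite form in $(1,t)$, and has a factorization of order $n+1$. Taking direct sums finishes the proof. □

A subset of $\{0,1\}^m$ is *$l$-wise uniform* if any $l$ coordinates of a uniformly chosen element are uniformly distributed. We quote the following result, with $\operatorname{dist}$ denoting Hamming distance.

**Theorem 4 ([4]).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $X,Y\subset\{0,1\}^m$ be $2d$-wise uniform, with $d\ge1$. Let $0<\eta\le1$ be such that the matrix $M=(\operatorname{dist}(x,y)/m-\eta)_{x\in X,\,y\in Y}$ is nonnegative. Then*

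$$\eta\exp(c_1d\eta^{3/2})\le c_2(\operatorname{rk}_{\rm psd}M)^2 .$$

We apply it to the random parity instances familiar from proof complexity (cf. [18]).

**Lemma 5.** *There is $\gamma>0$ such that for every large $\nu$, with $m=8\nu$, there is a map $G:\mathbb F_2^\nu\to\mathbb F_2^m$ of the form $(Ga)_j=a_{j_1}+a_{j_2}+a_{j_3}$ with two properties. Its image $X$ is $\lfloor\gamma\nu\rfloor$-wise uniform, and some coset $Y$ of $X$ is at distance at least $m/4$ from $X$.*

**Proof.** Choose all indices independently and uniformly. If $l$ rows of $G$ sum to zero, then $l$ is even and these rows use at most $3l/2$ distinct indices. The probability that such rows exist is at most

$$\binom{8\nu}{l}\binom{\nu}{3l/2}\Big(\frac{3l}{2\nu}\Big)^{3l}\le\big(C\sqrt{l/\nu}\,\big)^l$$

with an absolute constant $C$. For small $\gamma$, the sum over $l\le\gamma\nu$ is less than 1. For some $G$, any $\lfloor\gamma\nu\rfloor$ rows are therefore independent, which gives the first property.

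By Hoeffding's inequality, a random word lies within distance $m/4$ of $X$ with probability at most $2^\nu e^{-m/8}<1$. This gives the second. □

We can now prove the lower bound.

**Theorem 6.** *There is an absolute constant $\alpha>0$ with the following property. For $r$ non-repeated parameters and $1\le c\le\alpha r$, there is $D\in\mathbb R^{r\times r}$ such that every family certifying all $c$-robust systems with feedthrough $D$ has size at least $e^{\alpha r/c}$.*

**Proof.** Let $\nu=\lfloor r/(126c)\rfloor$, which is large if $\alpha$ is small. Take $G,X,Y$ from Lemma 5. For $e\in Y$ and bit vectors $a\in\{0,1\}^\nu$ and $g,h\in\{0,1\}^m$, define in real arithmetic

$$F_e=\frac1m\sum_{j=1}^m\Big[(g_j-e_j)^2+(a_{j_1}+a_{j_2}+a_{j_3}-g_j-2h_j)^2\Big]-\frac18 .$$

The $j$th bracket is at least 1 when $(Ga)_j\ne e_j$. Hence $F_e\ge1/8$. If $g_j$ and $h_j$ are the two binary digits of $a_{j_1}+a_{j_2}+a_{j_3}$, a choice independent of $e$, then

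$$F_e=\operatorname{dist}(Ga,e)/m-1/8.\tag{7}$$

Write the $17\nu$ bits as $(1-t_0t_l)/2$, using $n=17\nu+1$ signs. After multiplication by $t_0$, the two expressions squared in each bracket become linear forms in $t$. Their coefficient vectors have $\ell_1$-norm at most 1 and 3. Thus $F_e/11=t^TE_et$, where the matrices $E_e$ satisfy the hypotheses of Lemma 3 with $\delta=1/88$. Moreover $k\le7c$, so $nk\le126c\nu\le r$.

Let $D$ be given by Lemma 3. By (7), the matrix $(11\,t^TE_et)$ contains the transpose of the matrix of Theorem 4, with $\eta=1/8$ and $d=\lfloor\gamma\nu/2\rfloor$. A family of size $N$ as in the statement therefore satisfies

$$N+17\nu+3\ge c_3e^{c_4\nu}$$

with absolute constants $c_3,c_4>0$. Since $r/c\ge1/\alpha$, this gives $N\ge e^{\alpha r/c}$ for sufficiently small $\alpha$. □

**Remark.** A weaker conclusion follows without [4]. By [10, Theorems 1.8 and 1.12], for every $p$ there is a positive quadratic function $f$ of finitely many bits such that the matrix $(f(x_S))$ has positive semidefinite rank at least $n^p$ for large $n$. Here $x\in\{0,1\}^n$, and $S$ runs over the index sets of the appropriate cardinality. To make $f$ strictly positive, add a small constant, using that the sums of squares of a given degree form a closed cone. Lemma 3 then applies with $\delta$ depending only on $p$. Consequently, for each $\varepsilon>0$, a worst-case loss of $r^{1-\varepsilon}$ requires superpolynomial size. □

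## 4 Families of Matching Size

We modify the vertex scalings of Example 1 in two ways. The sign condition is imposed on $\Phi(u,Du)$, and nonnegativity is required only at a few vertices of the enlarged cube. For $T\subset\{\pm1\}^r$ let

$$\mathcal C_T=\big\{\Phi:\ \Phi(u,Du)\le0\ \text{ for all }u,\quad \Phi(c\operatorname{diag}(s)v,v)\ge0\ \text{ for all }v\text{ and all }s\in T\big\}.\tag{8}$$

This set has size at most $r(|T|+1)$. The task is to choose $T$ so that all its members are valid.

We use the net theorem of Haussler and Welzl [8]. Given a set system of VC-dimension at most $n$ on a finite probability space and $0<\varepsilon\le1/2$, it provides $O\big((n/\varepsilon)\log(n/\varepsilon)\big)$ points meeting every set of measure greater than $\varepsilon$. Naszódi [12] applies this theorem in a similar way to approximate convex bodies. A polynomial is *multi-affine* if it is affine in each variable.

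**Lemma 7.** *Let $\mathcal H$ be an $n$-dimensional space of multi-affine polynomials in $r$ variables. Let $c>1$ and $\Omega=\big(\frac{c+1}{c-1}\big)^r$. There is $T\subset\{\pm1\}^r$ with $|T|=O(n^2\Omega\log(2n\Omega))$ such that every $h\in\mathcal H$ which is nonnegative on $cT$ is nonnegative on $[-1,1]^r$.*

**Proof.** Let $\mathbb E$ denote the average over $s\in\{\pm1\}^r$. Multi-affine interpolation gives

$$h(\theta)=\mathbb E\Big[h(cs)\prod_{i=1}^r(1+s_i\theta_i/c)\Big].\tag{9}$$

For $\theta\in[-1,1]^r$, the products in (9) are positive, and the ratio of any two is at most $\Omega$. Put $\|h\|=\mathbb E|h(cs)|$, and let $h_-$ be the negative part of $h$. It follows that $h\ge0$ on the unit cube as soon as

$$\mathbb E\,h_-(cs)\le\|h\|/(1+\Omega).\tag{10}$$

Take an Auerbach basis $h_1,\dots,h_n$ of $(\mathcal H,\|\cdot\|)$, so that the basis vectors and the coordinate functionals all have norm 1. Then $|h|\le\|h\|\sum_j|h_j|$ pointwise. Let $\mu$ be the probability measure on $\{\pm1\}^r$ with density $\frac1n\sum_j|h_j(cs)|$ relative to the uniform measure. We obtain

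$$\mathbb E\,h_-(cs)\le n\|h\|\,\mu\{s:h(cs)<0\}.$$

The negativity sets of an $n$-dimensional space of functions have VC-dimension at most $n$. Let $T$ be a net for these sets with respect to $\mu$, with $\varepsilon=1/(n(1+\Omega))$. If $h\ge0$ on $cT$, its negativity set has measure at most $\varepsilon$, and (10) holds. □

**Theorem 8.** *For $r$ non-repeated parameters, every $D\in\mathbb R^{r\times r}$ and every $c\ge1$, there is a family of size $O(r^6e^{3r/c})$ which certifies all $c$-robust systems with feedthrough $D$.*

**Proof.** 1) We may assume that $f(\theta)=\det(I-\Theta D)$ is positive on $[-c,c]^r$. Otherwise no such system exists, and the family $\{0\}$ suffices. Let $U(\theta)=(I-\Theta D)^{-1}\Theta$. With $e_i$ the coordinate vectors, the matrix determinant lemma gives

$$f\,U_{ij}=\det\big(I-\Theta(D-e_je_i^T)\big)-f .$$

Each $\theta_l$ occurs in only one row of these determinants. Hence the functions $f\cdot\ell(U)$, for $\ell$ affine on $\mathbb R^{r\times r}$, form a space $\mathcal H$ of multi-affine polynomials of dimension at most $r^2+1$.

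If $c\ge2$, take $T$ from Lemma 7 and note that $\Omega\le3^{2r/c}$. If $c<2$, take $T=\{\pm1\}^r$, which has the same positivity property by (9). In both cases $r(|T|+1)=O(r^6e^{3r/c})$.

Every affine function which is nonnegative on $U(cT)$ is now nonnegative on $U([-1,1]^r)$. By separation,

$$U([-1,1]^r)\subset\operatorname{co}\,U(cT).\tag{11}$$

2) Let $\Phi\in\mathcal C_T$. With $\omega=v-Du$, the equation $u=\Theta v$ is equivalent to $u=U(\theta)\omega$. For fixed $\omega$, the function

$$U\mapsto\Phi(U\omega,\ \omega+DU\omega)$$

is concave by the first condition in (8), and nonnegative on $U(cT)$ by the second. By (11), $\Phi$ is valid.

3) Given a $c$-robust system with feedthrough $D$, take $\Phi$ from Lemma 1. It satisfies the second condition in (8). Setting $x=0$ and $w=0$ in $q_P+\Phi\prec0$ gives $\Phi(u,Du)\le-|D_{1\theta}u|^2\le0$. Thus $\Phi\in\mathcal C_T$, and the system is certified. □

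**Remark.** For $c=1$, inclusion (11) is a form of the classical mapping theorem (cf. [3]). The gain here is the reduction of the number of vertices to $O(r^5e^{3r/c})$. For unscheduled, strictly proper controllers, $D$ is the feedthrough of the plant. One family then serves all such controllers at once. □

To combine the two bounds, define

$$\kappa^*(r,N)=\sup_{D\in\mathbb R^{r\times r}}\ \inf\{\kappa(\mathcal C,D):\ \mathcal C\text{ is a family of size at most }N\}.$$

**Theorem 9.** *There are absolute constants $\alpha,C>0$ such that, for non-repeated parameters and $N\ge Cr^7$,*

$$\max\Big\{1,\frac{\alpha r}{2\log N}\Big\}\ \le\ \kappa^*(r,N)\ \le\ \max\Big\{1,\frac{21r}{\log N}\Big\}.$$

*The left inequality holds for every $N\ge3$.*

**Proof.** Put $c=\alpha r/(2\log N)$. If $c\ge1$, Theorem 6 gives a feedthrough for which certifying all $c$-robust systems requires size $N^2>N$. This proves the left inequality. For the right one, apply Theorem 8 with $c=\max\{1,21r/\log N\}$. The size is $O(r^6N^{1/7})$, which is at most $N$ if $C$ is large. □

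## 5 Repeated Parameters

The setting of [5] also permits repeated blocks $\theta_iI$. For a single repeated parameter, structured scalings are lossless [11]. For two parameters, no LMI family need have finite loss. We deduce this from a theorem of Scheiderer [15]: for every semialgebraic set $W$ of dimension at least 2, there is a polynomial map $\varphi$ such that the closed convex hull of $\varphi(W)$ is not a spectrahedral shadow.

**Theorem 10.** *There are multiplicities $p_1,p_2$ and a feedthrough $D$ such that, for $\Theta=\operatorname{diag}(\theta_1I_{p_1},\theta_2I_{p_2})$, every family of finite size satisfies $\kappa(\mathcal C,D)=\infty$.*

**Proof.** Take Scheiderer's map $\varphi$ for $W=[-1,1]^2$, and let $K=\operatorname{co}\varphi(W)$, a compact set. The function $\sigma(\theta)=2\theta/(1+\theta^2)$ maps both $[-1,1]$ and $\mathbb R$ onto $[-1,1]$.

The two channels $v_1=y-u_2$ and $v_2=u_1$, closed by $u=\theta v$, have a unique solution for every real $\theta$. It satisfies $2u_1=\sigma(\theta)y$. Connect copies of this block in series and in parallel, starting from a scalar signal $x$. We obtain $v=C_\theta x+Du$ and a linear map $Y(x,u)$ such that, for every $\theta\in\mathbb R^2$, the equation $u=\Theta v$ has a unique solution and

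$$Y=x\,\varphi(\sigma(\theta_1),\sigma(\theta_2)).$$

For a vector $\ell$, consider the system $\dot x=-\ell^T(x,Y)$. If $\ell^T(1,\cdot)$ is positive on $K$, this system is $c$-robust for every $c$.

Suppose that $\mathcal C$ has finite size and finite loss. The set

$$L=\{\ell:\ -2x\,\ell^T(x,Y)+\Phi(u,v)\preceq0\ \text{ for some }\Phi\in\mathcal C\},$$

where the form is read in the variables $(x,u)$, has finite size. Validity of $\Phi$ shows that $\ell^T(1,\cdot)\ge0$ on $K$ for every $\ell\in L$. Conversely, if $\ell^T(1,\cdot)>0$ on $K$, finite loss gives $P\ell\in L$ for some scalar $P>0$. By strict separation,

$$K=\{y:\ \ell^T(1,y)\ge0\text{ for all }\ell\in L\}.$$

By Lemma 2, this condition on $y$ is equivalent to a system of linear equations in $(y,B,\beta)$ with $B\succeq0$ and $\beta\ge0$. Hence $K$ is a spectrahedral shadow, a contradiction. □

## 6 Comparison with Existing Scalings

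We return to non-repeated parameters. Take one chain (3) of length $r$ and range $b$, and put

$$y_0=x,\qquad\dot x=-y_r.\tag{12}$$

By (4), this first-order system is $c$-robust for every $c<b$. A family which fails to certify it therefore has loss at least $b$. Loops of this type are familiar from the secant criterion [1].

The next result covers the vertex scalings and the structured scalings. The choice of signs in its proof is the planar case of the rounding in [2].

**Proposition 11.** *Let $\mathcal C$ consist of all valid scalings with $\Phi(u,0)\le0$ for all $u$. For every $r$ there is $D$ with*

$$\kappa(\mathcal C,D)\ge\frac2\pi\cot\frac{\pi}{4r}\ge\frac{2r}{\pi}.$$

**Proof.** Let $\beta=\pi/(4r)$ and $b=\frac2\pi\cot\beta$. For $t$ uniform on $[0,2\pi]$, put $y_j=\cos(t-2j\beta)$ and $t_i=t-(2i-1)\beta$. Then

$$v_i=2\cos\beta\cos t_i,\qquad u_i=\frac4\pi\cos\beta\sin t_i .$$

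Set $\theta_i=\operatorname{sgn}\sin2t_i$. The first harmonic of $\theta_i\cos t_i$ is $\frac2\pi\sin t_i$. Hence every component of $\rho=\Theta v-u$ is orthogonal to every component of $u$ and $v$. For $\Phi\in\mathcal C$ this gives

$$0\le\mathbb E\,\Phi(\Theta v,v)=\mathbb E\,\Phi(u,v)+\mathbb E\,\Phi(\rho,0)\le\mathbb E\,\Phi(u,v).$$

Also $\mathbb E\,q_P=-2P\,\mathbb E\,y_0y_r=0$. Thus $q_P+\Phi$ is not negative definite, and (12) is not certified. Finally, $\tan\beta\le1/r$ by convexity of the tangent on $[0,\pi/4]$. □

**Proposition 12.** *Split the parameters into two groups of sizes $r_m$ and $r_u$. Let $\mathcal C$ consist of all valid scalings $\Phi_m+\Phi_u$ in which each summand involves the channels of one group only. If $b>0$ and*

$$\sinh(2r_m/b)\,\sinh(2r_u/b)\ge1,$$

*then $\kappa(\mathcal C,D)\ge b$ for some $D$. For $r_m=r_u$ one may take $b=r$.*

**Proof.** In (12), place the first group first. Let

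$$J_m=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J_u=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad a_m=\frac{2r_m}b,\qquad a_u=\frac{2r_u}b.$$

The symmetric part of $e^{a_uJ_u}e^{a_mJ_m}$ is

$$\cosh a_m\cosh a_u\,\big(I+J_m\tanh a_m+J_u\tanh a_u\big).$$

The hypothesis is equivalent to $\tanh^2a_m+\tanh^2a_u\ge1$, so this matrix has an eigenvalue which is not positive. Let $y_0\in\mathbb R^2$ be a corresponding eigenvector. Define $y_i=e^{2J/b}y_{i-1}$, where $J$ is the matrix of the group containing $i$. Then $y_0^Ty_r\le0$.

For a unit vector $e$, the scalars $e^Ty_i$ define a vector $\xi^e$ of the system (12). The sum of a quadratic form in $\xi^e$ over an orthonormal basis does not depend on the basis. In the eigenbasis of $J_m$, the channels of the first group satisfy $u_i=\pm b\tanh(1/b)\,v_i$, and $b\tanh(1/b)\le1$. The form $\Phi_m$ is valid for its own group, so its sum is nonnegative. The same argument in the eigenbasis of $J_u$ applies to $\Phi_u$. The sum of $q_P$ is $-2Py_0^Ty_r\ge0$. Hence $q_P+\Phi_m+\Phi_u$ is not negative definite. □

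**Remark.** In the worst case, the exponentially many constraints of Example 1 give a larger loss, for large $r$, than the tailored families of polynomial size in Theorem 9. The sign condition is responsible: imposing it on $\Phi(u,Du)$ instead, with the same vertices, gives loss 1 whenever the parameter loop is well-posed. These are worst-case statements, and they do not conflict with the good practical behavior reported in [5]. □

## 7 Concluding Remarks

For non-repeated real parameters, the worst-case loss of the vertex and structured scalings can be improved from at least linear in $r$ to order $r/\log r$ at polynomial size. No LMI family of polynomial size achieves a smaller order. A loss of $r^{1-\varepsilon}$, for fixed $0<\varepsilon\le1$, requires size $\exp(\Theta(r^\varepsilon))$, and this size suffices. For repeated parameters, even a finite loss can be out of reach.

The families of Theorem 8 depend on the feedthrough, and we have proved only their existence. We do not know whether the vertex set $T$ can be found in time polynomial in its size bound, or whether a family independent of $D$ attains the same trade-off. The lower bounds hold in either case.
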